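# When Is Time-Bounded Kolmogorov Complexity Safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation of Kolmogorov complexity ($K$) is *safe* if it overshoots by $k$ bits with probability exponentially small in $k$. Bloem et al. left open whether time-bounded complexity is safe for data that can be sampled quickly. We settle this for polynomial time, under hardness assumptions. Prefix-free complexity is unsafe. If statistical zero knowledge is hard at the exponential-time scale, a linear-time source forces every polynomial-time decoder to waste $\Omega(\log n)$ bits on $n$-bit strings, whatever the power of the encoder. With side information, the decisional Diffie–Hellman assumption forces a waste of $(1-\epsilon)\log n$ bits. The cause is self-delimitation. Under a standard derandomization assumption, we replace the $O(\log n)$ term in the time-bounded coding theorem for *plain* complexity by a term with an exponential tail. So plain complexity is safe, and the loss of $\log n$ bits is the largest possible. We also characterize the sources against which prefix-free complexity is safe.

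Levin's coding theorem says that the shortest program for a string carries a constant share of the weight of all its programs [1]. It is the reason that description length and probability can be used interchangeably. Whether it survives a bound on running time is a basic question for anyone who wants to compute with descriptions.

Bloem, Mota, de Rooij, Antunes and Adriaans [2] gave this question a probabilistic form. They showed that summing over all programs in a model class approximates $K$ safely, provided that the data comes from the class. They also built a class for which the shortest program alone is unsafe. They left open the central case of time-bounded complexity $K^t$. In the language of [3], the question is whether the computational depth $K^t-K$ of efficiently generated data has an exponential tail.

The answer is positive for distributions whose cumulative probabilities are computable in polynomial time [1, Chapter 7]. For distributions that can only be *sampled* in polynomial time, the best known bound is
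$$K^{\mathrm{poly}}(x)\le-\log p(x)+O(\log|x|).$$
Antunes and Fortnow [4] proved this under a strong derandomization assumption. Lu, Oliveira and Zimand [5] proved it unconditionally for a probabilistic variant of $K^t$, which by [6] gives the bound for $K^t$ under the assumption that we use below. The logarithmic term is too large to give safety. Constant redundancy has been achieved for special families of sources [7]. The lower bounds in [5,7,8] rely on an efficient *encoder*, so they do not apply to $K^t$. To our knowledge, it was not known whether the logarithmic term is needed.

We show that this term pays for two things, of which exactly one can be avoided:

- It pays for the *seed* of a pseudorandom generator. This cost can be removed, by letting each string determine its own seed.
- It pays for the *length* of the description. This cost cannot be removed. A self-delimiting decoder must decide when to stop reading. If it stops at the right moment, it has found the entropy of the source, and entropies can be hard to find.

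Our main results are that prefix-free polynomial-time complexity is unsafe (Th. 1), and that its plain counterpart obeys a coding theorem with constant expected overhead and is safe (Th. 2 and 3). We then determine the sources against which the prefix-free version is safe (Th. 4). All of these results are conditional. This is to be expected: the negative result implies $\mathsf P\ne\mathsf{NP}$, and the positive result implies $\mathsf{EXP}\ne\mathsf{BPP}$ (Th. 5). Statements marked † are proved in the appendix.

## 1 Machines, Sources and Safety

**Machines** Logarithms are to base 2. A *prefix machine* reads its input one bit at a time and sees no end marker. A program is a string that the machine has read exactly when it halts, so the programs for a given auxiliary input $y$ form a prefix-free set. A *plain machine* receives its input with an end marker. We fix a universal prefix machine $U$ and a universal plain machine $V$, both with polynomial simulation overhead.

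**Definition 1** *$K(x\mid y)$ is the length of a shortest program on which $U$, given $y$, outputs $x$. For a time bound $\tau$, the complexity $K^\tau(x\mid y)$ is the same minimum over programs that halt within $\tau(|x|+|y|)$ steps, and $m^\tau(x\mid y)$ is the sum of $2^{-|w|}$ over all such programs $w$. The plain complexity $C^\tau(x\mid y)$ is defined like $K^\tau$, with $V$ in place of $U$. We omit $y$ when it is empty.*

In [2] the clock is placed on the simulated machine instead of on $U$. For polynomial bounds this changes only the polynomial and an additive constant, and our statements are insensitive to both.

**Sources** A prefix machine that is fed random bits outputs $x$ with some probability $p(x\mid y)$. We call it a *polynomial source* if every computation that outputs $x$ takes time polynomial in $|x|+|y|$. A *linear-time source* is defined in the same way.

**Definition 2 ([2])** *A function $f$ is $b$-safe for $K$ against $p$ if there is a constant $c$ such that $p(f(x)-K(x)\ge k)\le cb^{-k}$ for all $k\geq 0$. It is safe if it is $b$-safe for some $b>1$. For a distribution on pairs, safety for $K(x\mid y)$ is defined likewise.*

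We use two standard facts. The first is the coding theorem [1]. The second is the no-hypercompression inequality [2, Lemma 6], an instance of Markov's inequality.

**Lemma 1** *(a) For every source $p$, $K(x\mid y)\le-\log p(x\mid y)+O(1)$.*

*(b) If $\sum_x2^{-f(x)}\le1$, then $p(-\log p(x)-f(x)\ge k)\le2^{-k}$ for every $p$.*

If $p$ is a polynomial source and $\tau$ is a large enough polynomial, then $m^\tau\ge p/O(1)$. So $-\log m^\tau$ is safe by Lemma 1(b), as in [2]. The question is whether one program can do the work of this sum.

## 2 Hardness Assumptions

**Puzzles** For the negative result we need a list of questions that cannot all be answered at once, even with a small probability of success.

**Definition 3** *A puzzle consists of a probabilistic polynomial-time algorithm $Y$ and a function $a$. For $n=2^j$ with $j\geq1$, the algorithm $Y(1^n)$ outputs an instance $y$, which includes $1^n$. Its answer is $a(y)=(a_1,\dots,a_n)$, a vector of nonnegative integers bounded by a polynomial in $n$.*

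*The puzzle is* hard *if there is no probabilistic polynomial-time algorithm that, given $y\leftarrow Y(1^n)$, outputs $a(y)$ with probability $n^{-O(1)}$ for all large $j$. It is* fixed *if $Y$ is deterministic.*

We consider two kinds of puzzle whose answers can be expressed as entropies. The first is based on $\mathsf{SZK}$, the class of promise problems with statistical zero-knowledge proofs [9]. For a circuit $X$, we write $X(z)$ for the probability that $X$ outputs $z$ on a random input.

**Definition 4** *In an* SZK puzzle, *$y$ lists $n$ instances of a problem in $\mathsf{SZK}$, all satisfying the promise. We have $a_i=0$ if the $i$-th is a yes-instance and $a_i=1$ otherwise.*

*In a* flat puzzle, *$y$ determines circuits $X_1,\dots,X_n$ and reals $h_1,\dots,h_n,\lambda$ of polynomial magnitude, with $|\lambda|\ge1$. In polynomial time, the circuits can be computed and the reals can be approximated to any inverse-polynomial accuracy. With probability at least $1-2^{-n}$, an output $z$ of $X_i$ satisfies*
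$$|-\log X_i(z)-h_i-\lambda a_i|\le2^{-n}.$$

**Example 1 (exponential-time SZK)** Suppose that some language $L$ has its unary version $\{1^i:\text{the }i\text{-th string is in }L\}$ in $\mathsf{SZK}$, but cannot be decided on $m$-bit inputs in probabilistic time $2^{O(m)}$ with $O(m)$ bits of advice. This is an exponential-time analogue of $\mathsf{SZK}\not\subseteq\mathsf{BPP}/\log$. Then the list $1^1,\dots,1^n$ is a hard, fixed SZK puzzle.

To see this, suppose that an algorithm finds the answer with probability $n^{-c}$, and take $n=2^{m+1}$. At most $2n^c$ of its outputs have probability at least $n^{-c}/2$. The right one is singled out among these by its residue modulo some prime of $O(m)$ bits. With the prime and the residue as advice, repeated sampling recovers the answer and decides $L$.

**Example 2 (Diffie–Hellman)** Let $g$ generate a group of prime order $r$ with uniquely encoded elements, for security parameter $n$. Let the $a_i$ be random bits. The instance lists random tuples $(g^{\alpha_i},g^{\beta_i},g^{\gamma_i})$, with $\gamma_i=\alpha_i\beta_i$ exactly when $a_i=0$. Under the decisional Diffie–Hellman (DDH) assumption, a hybrid argument shows that $a$ can be guessed only with negligible probability.

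The puzzle is flat, by the idea behind lossy functions [10]. Let $X_i$ output $(g^{s+\alpha_is'},g^{\beta_is+\gamma_is'})$, where $s,s'$ are long random integers. Up to an exponentially small relative error, this is uniform on $r^{1+a_i}$ points. So we can take $h_i=\lambda=\log r$.

**Example 3 (counting prime factors)** Let $m_1,m_2,\dots$ be odd integers, with $m_i$ computable in time polynomial in $i$. Let $a_i$ be the number of distinct primes dividing $m_i$. This puzzle is fixed and flat. The square of a random unit modulo $m_i$ is uniform on $\varphi(m_i)2^{-a_i}$ points, so we take $h_i=\log\varphi(m_i)$ and $\lambda=-1$. Trial division up to $B$ determines $h_i$ to within $2\log m_i/B$. We know of no way to guess these answers for general sequences $m_i$.

**Derandomization** For the positive results we use the assumption under which the logarithmic coding theorem is known.

**Definition 5** *The* derandomization assumption *states that some language in $\mathsf E=\mathsf{DTIME}(2^{O(m)})$ requires nondeterministic circuits of size $2^{\Omega(m)}$ for all large $m$.*

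It provides a generator that stays pseudorandom when its seed is revealed. This follows from [11,12,13,14]; see also [15].

**Lemma 2** *Under the derandomization assumption there are maps $G_M:\{0,1\}^a\to\{0,1\}^M$, with $1\leq a=O(\log M)$, uniformly computable in time $\mathrm{poly}(M)$, such that every nondeterministic circuit $Q$ of size at most $M$ satisfies*
$$\Big|\Pr_s[Q\text{ accepts }(s,G_M(s))]-\Pr_{s,\rho}[Q\text{ accepts }(s,\rho)]\Big|\le1/M .$$

## 3 Prefix-Free Complexity Is Unsafe

A prefix machine can be run on random bits, and we can count how many it reads. If the machine is a near-optimal decoder for a source, this count is a good guess at the entropy of the source. We will hide the symbols of a Reed–Solomon codeword in such entropies, so that even rare good guesses reveal the whole message. This use of list decoding follows Sivakumar's work on membership comparable sets [16].

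**Lemma 3 ([17])** *Given $M$ distinct points in $\mathbb F_P^2$, one can list all polynomials of degree less than $n$ that pass through more than $\sqrt{nM}$ of them, in time polynomial in $M$, $n$ and $P$.*

**Theorem 1** *Take a hard puzzle and positive constants $\gamma,\delta$ such that either*

*(i) it is an SZK puzzle, $\gamma<1/4$ and $\delta<1/2$, or*

*(ii) it is a flat puzzle, $\gamma<1$ and $\delta<1$.*

*Then there is a linear-time source $p(x\mid y)$ which, on instances $y\leftarrow Y(1^{2^j})$, outputs strings of a length $N_j=2^{\Theta(j)}$, and which has the following property. For every polynomial $\tau$ there are infinitely many $j$ with*
$$\Pr_{y,x}\big[K^\tau(x\mid y)\ge-\log p(x\mid y)+\gamma\log N_j\big]\ge\delta .$$

*Proof.* Write $n=2^j$. Put $r=2$ in case (i) and $r=1$ in case (ii). From $y$ we compute circuits $X_i^\sigma$ for $i\le n$ and for each *side* $\sigma\in\{1,\dots,r\}$.

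In case (ii), let $X_i^1=X_i$. In case (i), we use the completeness theorem and the polarization lemma of Sahai and Vadhan [9]. In polynomial time, these turn the $i$-th instance into circuits $D_i^0,D_i^1$ whose outputs have statistical distance at least $1-2^{-n}$ if $a_i=0$, and at most $2^{-n}$ if $a_i=1$. Let $X_i^1$ draw a random bit $\beta$ and output a sample from $D_i^\beta$. Let $X_i^2$ do the same, and output $\beta$ as well. The difference of their entropies is the entropy of $\beta$ given the sample, so
$$H(X_i^2)-H(X_i^1)=a_i\pm2^{-\Omega(n)}. \tag{1}$$
In both cases, fix $e$ so that the circuits have size at most $n^e$ and $a_i\le n^e$.

*The source.* Let $d>e$ be a large even constant, and let $P<2n^d$ be the least prime above $n^d$. Put $T=n^{d+2e+2}$ in case (i) and $T=n$ in case (ii). For $0\le u<n^d$, define
$$w_i(u)=u^{i-1}\bmod P,\qquad v(u)=\sum_ia_iw_i(u).$$
Then $v(u)\bmod P$ is the value at $u$ of the polynomial $f$ over $\mathbb F_P$ with coefficients $a_1,\dots,a_n$.

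Given $y$, the source picks $u$ and $\sigma$ uniformly. It draws a string $z$ made up of $Tw_i(u)$ independent samples from $X_i^\sigma$, for each $i$. It outputs $x=(u,\sigma,z)$, padded with zeros to length $N=N_j=cTn^{d+e'}$.

There are at most $2Tn^{d+1}$ samples, and $P$ can be found in time $n^d\,\mathrm{polylog}(n)$ by deterministic primality testing. So for suitable constants $c$ and $e'$, with $e'$ independent of $d$, the output fits and the running time is $O(N)$.

Put $k=(d-2)j/r$. As $d$ grows, $\lim_j k/\log N$ tends to $1/4$ in case (i) and to $1$ in case (ii). We fix $d$ so that $k\ge\gamma\log N$ for all large $j$.

*Information content.* Let $I(z)$ be minus the logarithm of the probability of $z$ given $y,u,\sigma$. Then $-\log p(x\mid y)=I(z)+dj+\log r$. In case (i), let $H_{u,\sigma}$ be the mean of $I(z)$. In case (ii), let $H_{u,1}=T\sum_iw_i(u)(h_i+\lambda a_i)$. With probability $1-o(1)$ we have
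$$|I(z)-H_{u,\sigma}|\le T/10. \tag{2}$$
In case (ii) this is a union bound over the samples. In case (i), $I(z)$ is a sum of at most $2Tn^{d+1}$ independent terms in $[0,n^e]$. Its variance is at most $2T^2/n$, and Chebyshev's inequality applies.

The numbers $H_{u,\sigma}$ determine $v(u)$. Using (1) in the first case,
$$v(u)=\frac{H_{u,2}-H_{u,1}}T\pm o(1)\quad\text{in (i)},\qquad v(u)=\frac1\lambda\Big(\frac{H_{u,1}}T-\sum_iw_i(u)h_i\Big)\quad\text{in (ii)}. \tag{3}$$

*Good strings.* Suppose that the conclusion fails for some polynomial $\tau$ and all large $j$. Call $x$ *good* for $y$ if (2) holds and
$$-\log p(x\mid y)-j\ \le\ K^\tau(x\mid y)\ <\ -\log p(x\mid y)+k.$$
The left inequality fails with probability at most $2^{-j}$, by Kraft's inequality and Lemma 1(b). So $x$ is good with probability at least $1-\delta-o(1)$. For large $j$, a good $x$ satisfies
$$|K^\tau(x\mid y)-H_{u,\sigma}|\le T/10+O(j)\le T/9.$$

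Let $\theta>0$ be a small constant. Call $u$ *good* for $y$ if, on every side $\sigma$, the string $x$ is good with probability at least $\theta$ given $y,u,\sigma$. If $u$ is not good, then given $y$ and $u$ the string $x$ is good with probability at most $1-1/r+\theta$. Since $\delta<1/r$, we can choose $\theta$ so that
$$\Pr_{y,u}[u\text{ is good}]\ge1/r-\delta-\theta-o(1)\ge2\theta .$$
Hence, with probability at least $\theta$ over $y$, at least $\theta n^d$ values of $u$ are good. We show how to solve the puzzle for such $y$.

*Running the decoder on random bits.* Make $R=\lceil4/\theta\rceil2^kn^d$ independent runs of $U$, with auxiliary input $y$ and random input bits, for $\tau(N+|y|)$ steps each. If a run reads $\ell$ bits and outputs a string of length $N$ that begins with $(u,\sigma)$, make a *record* $(u,\sigma,\ell)$. Call the record *correct* if $|\ell-H_{u,\sigma}|\le T/9$.

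A run executes a given shortest program for a good $x$ with probability $2^{-K^\tau(x\mid y)}\ge2^{-k}p(x\mid y)$. So for a good $u$ and any side $\sigma$, it makes a correct record for $(u,\sigma)$ with probability at least $\theta2^{-k}/(2n^d)$. After $R$ runs, a good $u$ has a correct record on every side with probability at least $1-2\exp(-2)>2/3$. By Markov's inequality, with probability at least $1/3$ this is true of at least half of the good $u$. Assume that this happens.

Discard every $u$ with more than $4R/(\theta n^d)=O(2^k)$ records. This removes at most $\theta n^d/4$ values. So at least $\theta n^d/4$ of the remaining values have a correct record on every side.

*Decoding.* For each remaining $u$, try every way of choosing one record per side. Substitute the recorded lengths for the $H_{u,\sigma}$ in (3), evaluate to within $1/9$, and round to the nearest integer $v$. This gives a point $(u,v\bmod P)$. If the chosen records are correct, the error before rounding is less than $1/2$, so the point is $(u,f(u))$.

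The number of distinct points is
$$M\le n^d\cdot O(2^k)^r=O(n^{2d-2}),$$
and $f$ passes through at least $\theta n^d/4$ of them. For large $n$ this exceeds $\sqrt{nM}=O(n^{d-1/2})$. Lemma 3 therefore produces, in polynomial time, a list that contains $f$. We output the coefficients of a random member. They equal $a(y)$ with overall probability $n^{-O(1)}$ for all large $j$, which contradicts the hardness of the puzzle. □

This answers the question of [2].

**Corollary 1** *Take a puzzle and $\gamma$ as in Theorem 1. There is a distribution on pairs $(x,y)$, with $x$ sampled from $y$ in linear time, against which $K^\tau(x\mid y)-\gamma\log|x|$ is unsafe for $K(x\mid y)$, for every polynomial $\tau$.*

*If the puzzle is fixed, there is a linear-time source without side information against which $K^\tau(x)-\gamma\log|x|$, and hence $K^\tau(x)$, is unsafe for $K(x)$, for every polynomial $\tau$.*

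*Proof.* Apply Theorem 1 with a slightly larger constant $\gamma'>\gamma$. Draw $j\ge1$ with probability $2^{-2\lfloor\log j\rfloor-1}\ge1/(2j^2)$, then $y$, then $x$. By Lemma 1(a), for infinitely many $j$ the error is at least $(\gamma'-\gamma)\log N_j-O(1)=\Omega(j)$ with probability at least $\delta/(2j^2)$. This tail is not exponential.

If the puzzle is fixed, output $x$ alone. We may take $e'$ large enough that computing $y$ takes time $O(N_j)$. Now $K(x)\le-\log p(x\mid y)+O(\log j)$. Also $K^{\tau'}(x\mid y)\le K^\tau(x)+O(1)$ for some polynomial $\tau'$, since a decoder can ignore $y$. The same argument applies. □

On the strings in Theorem 1, and for large enough $\tau$, the shortest fast program carries only an $O(|x|^{-\gamma})$ share of $m^\tau$. This separates the result from the failures caused by one-way functions in [2, Theorem 5] and [18]. In those examples $x$ cannot be sampled from $y$, and the sum over all programs fails too. Here the sum is safe.

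Theorem 1 also shows that Shannon's bound of $H+1$ bits cannot be met with efficient decoding.

**Corollary 2** *Assume DDH and let $\epsilon>0$. There is a linear-time source $p(x\mid y)$ such that every code decoded by a polynomial-time prefix machine with access to $y$ has expected length at least $H(x\mid y)+(1-\epsilon)\log N$, for infinitely many output lengths $N$.*

*Proof.* Use Example 2, with $\gamma\delta>1-\epsilon$. Codewords have length at least $K^\tau(x\mid y)-O(1)$ for some polynomial $\tau$. For infinitely many $N$, the positive part of $K^\tau(x\mid y)+\log p(x\mid y)$ has mean at least $\gamma\delta\log N$. The negative part has mean $O(1)$, by Lemma 1(b). □

## 4 Plain Complexity Is Safe

A plain decoder is told the length of its input, so the argument above does not apply to it. We show that it then needs no logarithmic term at all. The core is a coding theorem for a single circuit.

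**Theorem 2** † *Under the derandomization assumption, for every integer $A\ge2$ there are a constant $c$ and a deterministic polynomial-time algorithm $\mathrm{Dec}$ with the following property. Let $S$ be any circuit and $p$ its output distribution. Let $C_S(x)$ be the length of a shortest $w$ with $\mathrm{Dec}(S,w)=x$. Then for all $k\ge0$,*
$$p\big(C_S(x)\ge-\log p(x)+k\big)\le c\,2^{-Ak}.$$

The constant $c$ does not depend on $S$.

The constructions in [4,5,19] select a short pseudorandom list of inputs to the sampler. After derandomization, $x$ is described by a pair $(s,z)$, where the seed $s$ selects the list and $z$ is a position in it. The position takes about $-\log p(x)$ bits, and the $a=O(\log|S|)$ bits of the seed are overhead.

We require the seed to be a hash value $g(x)$ of the string being described. Only about a $2^{-a}$ fraction of the pairs $(s,z)$ meet this requirement, and the decoder can recognize them. Renumbering these pairs recovers the $a$ bits. This is in the spirit of bits-back coding [20]. Taking the seed from the input is an idea from typically-correct derandomization [14,21], and the renumbering is related to the compression of decidable sets in [7,8]. The main work is to show that a list remains good for the small part of the distribution that hashes to its own seed.

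To pass from circuits to sources, we must avoid paying separately for the length of $x$. We do this in a form that will also serve in Section 5.

**Definition 6** *A* labelled source *$q$ outputs pairs $(x,\ell)$, where $\ell$ is a nonnegative integer. Both $\ell$ and the running time are bounded by a polynomial in $|x|$. The* class *of $(x,\ell)$ is $(j,\ell)$, where $2^j\le|x|+1<2^{j+1}$.*

**Lemma 4** *Make the derandomization assumption. Let $q$ be a labelled source and let $A\ge2$. Then the outputs of $q$ have descriptions that consist of a header and a body, such that:*

1. *The header identifies the class $(j,\ell)$, and a prefix machine can read it in time $\mathrm{poly}(2^j)$.*
2. *The body has at most $2^{j+1}$ bits. Given the class and the body, $x$ is computable in time $\mathrm{poly}(2^j)$.*
3. *For every $k\geq0$, the pairs whose description is longer than $-\log q(x,\ell)+k$ have total probability $O(2^{-Ak})$.*

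*Proof.* Let $L_j=2^{O(j+1)}$ be a strict bound on the labels that occur with $j$, and put $\epsilon_j=2^{-j}/L_j$. Consider a class $(j,\ell)$ with $\ell<L_j$, and let $\mu$ be its probability. Running the source up to its time bound for this class defines a circuit of size $\mathrm{poly}(2^j)$. By trying all seeds of the generator in Lemma 2, we compute a dyadic number $\nu=\nu_{j,\ell}$ in $[\mu+\epsilon_j,\mu+3\epsilon_j]$. These numbers sum to at most 7.

List the classes lexicographically and give them consecutive subintervals of $[0,1]$ of lengths $\nu/8$. Each contains a dyadic interval of length at least $\nu/32$, whose binary name is the header. The headers are prefix-free and have length at most $5-\log\nu$. A machine can compute them in order and compare each with its input, stopping at the first mismatch. It then never reads past the true header. This proves 1.

Let $S$ be the circuit that makes $R=\lceil1/(2\nu)\rceil$ independent runs of the source and returns the first result in the class, in a fixed-length encoding. If there is none, it returns a dummy value. Since $(R-1)\mu\le1/2$, each run is reached with probability at least $1/2$. So the output distribution $p_S$ satisfies
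$$p_S(x)\ge q(x,\ell)/(4\nu)$$
throughout the class. The body is a flag bit followed by the shorter of two strings: $x$ itself, or its shortest description for $\mathrm{Dec}(S,\cdot)$. This proves 2.

If $C_S(x)<-\log p_S(x)+k$, then header and body together have at most $-\log q(x,\ell)+k+8$ bits. By Theorem 2, the other members of the class have $q$-probability at most $4\nu c2^{-Ak}$. Summing over the classes and shifting $k$ by 8 proves 3. □

**Theorem 3** *Make the derandomization assumption. For every polynomial source $p$ and every $A\ge2$, there is a polynomial $\tau$ such that both*
$$f(x)=C^\tau(x)\qquad\text{and}\qquad f(x)=K^\tau(x)-\log(|x|+1)$$
*satisfy $p(f(x)\ge-\log p(x)+k)=O(2^{-Ak})$. In particular, for every $b<2$ there is a polynomial $\tau$ for which both are $b$-safe for $K$ against $p$. The same holds for sources $p(x\mid y)$ and conditional complexities, with constants independent of $y$.*

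*Proof.* Apply Lemma 4 with all labels equal to 0. A plain machine reads the header and takes the rest of its input as the body. A prefix machine also needs the length of the body, which we write in $j+2$ bits after the header. This gives both tail bounds.

If $f(x)-K(x)\ge k$, then either $f(x)+\log p(x)\ge k/(A+1)$ or $-\log p(x)-K(x)\ge Ak/(A+1)$. By the tail bound and Lemma 1(b), each event has probability $O(2^{-Ak/(A+1)})$. Taking $A$ large gives $b$-safety.

With an auxiliary input, we wire $y$ into the circuits of Lemma 4. The running times become $\mathrm{poly}(2^j+|y|)$, and the bounds on lengths and probabilities are unchanged. □

So plain descriptions exceed $-\log p(x)$ by $O(1)$ bits on average. Note that safety is one-sided: $C^\tau$ does not obey Kraft's inequality, and it may lie below $K$ by $O(\log|x|)$.

For prefix-free complexity, the upper and lower bounds meet. Under DDH and the derandomization assumption, subtracting $\log(|x|+1)$ from $K^\tau(x\mid y)$ restores safety against every polynomial source $p(x\mid y)$, for suitable $\tau$. Subtracting $(1-\epsilon)\log|x|$ does not. Likewise, the constant in Corollary 2 is optimal.

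## 5 The Sources for Which Prefix-Free Complexity Is Safe

The source in Theorem 1 produces strings without knowing how probable they are. We now show that this is the only obstacle to safety.

**Definition 7** *For a labelled source $q$, let $\kappa_q(x)=\min\{\ell:q(x,\ell)\ge2^{-\ell}\}$, with $\min\emptyset=\infty$. A polynomial source $p$ is* transparent *if $\kappa_q$ is safe for $K$ against $p$ for some labelled source $q$.*

Informally, $p$ is transparent if its strings can be sampled together with their code lengths. The sampler $q$ may work quite differently from $p$, and it need not be economical with random bits.

**Theorem 4** *Under the derandomization assumption, a polynomial source $p$ is transparent if and only if $K^\tau$ is safe against $p$ for some polynomial $\tau$.*

*Proof.* Suppose that $K^\tau$ is safe. Let $q$ run $U$ on random bits. If $U$ outputs $x$ within $\tau(|x|)$ steps, then $q$ outputs $x$, labelled with the number of bits read. Otherwise $q$ does not halt. Then $\kappa_q\le K^\tau$, so $p$ is transparent.

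Conversely, suppose that $\kappa_q$ is safe, and apply Lemma 4 to $q$ with $A=2$. Let $E_k$ be the exceptional set in item 3, so that $q(E_k)=O(2^{-2k})$.

Take $x$ with $\ell=\kappa_q(x)$ finite and $(x,\ell)\notin E_k$. Its header and body have at most $\ell+k$ bits. Append $10\cdots0$ to the body to bring the total to exactly $\ell+k+1$ bits, and put $1^k0$ in front. A prefix machine learns $k$ from the front and $\ell$ from the header, so it knows where to stop. Hence, for a polynomial $\tau$ that depends only on $q$,
$$K^\tau(x)\le\kappa_q(x)+2k+O(1).$$
Here we use the least valid $k$. By items 1 and 2 it is polynomial in $|x|$, so the padding can be read in time.

It remains to bound the $p$-probability of the exceptions. If $\kappa_q(x)<K(x)+k$, then by Lemma 1(a),
$$p(x)=O(2^{-K(x)})\le O(2^k)\,2^{-\kappa_q(x)}\le O(2^k)\,q(x,\kappa_q(x)).$$
So the strings with $\kappa_q(x)<K(x)+k$ and $(x,\kappa_q(x))\in E_k$ have $p$-probability $O(2^{-k})$. We conclude that
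$$p\big(K^\tau(x)-K(x)\ge3k+O(1)\big)\le p\big(\kappa_q(x)-K(x)\ge k\big)+O(2^{-k}),$$
which decays exponentially. □

**Corollary 3** † *Make the derandomization assumption and let $p$ be a polynomial source. Then $K^\tau$ is safe against $p$ for some polynomial $\tau$ if either*

*(a) $p(x)$ can be computed to within a constant factor in polynomial time, or*

*(b) infinitely-often one-way functions do not exist.*

Finally, neither of our main results can be made unconditional without separating complexity classes. The second part below is close to the equivalences between coding and lower bounds found by Hu, Lu and Oliveira [22].

**Theorem 5** † *If $\mathsf P=\mathsf{NP}$, then against every polynomial source $K^\tau$ is safe for some polynomial $\tau$. If $\mathsf{EXP}=\mathsf{BPP}$, then there is a polynomial source against which $C^\tau$ and $K^\tau$ are unsafe for every polynomial $\tau$.*

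## 6 Discussion

Without a time bound, prefix-free complexity is the version that obeys the coding theorem exactly. We have shown that, under our assumptions, a polynomial time bound destroys this property. Fast prefix-free descriptions can lose almost $\log n$ bits against a linear-time source, while fast plain descriptions lose only a constant on average. The sum over programs used in [2] is therefore needed for time-bounded machines themselves.

The results also separate two kinds of statistical model. If a model can be sampled and its likelihood can be evaluated, then its data typically has a fast, self-delimiting description of the ideal length (Corollary 3). If it can only be sampled, such descriptions may not exist (Theorem 1). Our positive results concern the existence of descriptions. They cannot in general be found efficiently if pseudorandom generators exist [7,8].

Two questions remain. Without side information we need a fixed puzzle, as in Examples 1 and 3. This is a less standard assumption than DDH, and we do not know whether DDH alone suffices. We also do not know whether the constant $1/4$ for general SZK puzzles can be raised to the value $1$ that is optimal for flat ones.

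## References

1. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications. 3rd edn. Springer (2008)
2. Bloem, P., Mota, F., de Rooij, S., Antunes, L., Adriaans, P.: A safe approximation for Kolmogorov complexity. ALT (2014)
3. Antunes, L., Fortnow, L., van Melkebeek, D., Vinodchandran, N.V.: Computational depth: concept and applications. Theoretical Computer Science **354**(3) (2006)
4. Antunes, L., Fortnow, L.: Worst-case running times for average-case algorithms. CCC (2009)
5. Lu, Z., Oliveira, I.C., Zimand, M.: Optimal coding theorems in time-bounded Kolmogorov complexity. ICALP (2022)
6. Goldberg, H., Kabanets, V., Lu, Z., Oliveira, I.C.: Probabilistic Kolmogorov complexity with applications to average-case complexity. CCC (2022)
7. Trevisan, L., Vadhan, S., Zuckerman, D.: Compression of samplable sources. Computational Complexity **14**(3) (2005)
8. Goldberg, A.V., Sipser, M.: Compression and ranking. SIAM Journal on Computing **20**(3) (1991)
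9. Sahai, A., Vadhan, S.: A complete problem for statistical zero knowledge. Journal of the ACM **50**(2) (2003)
10. Peikert, C., Waters, B.: Lossy trapdoor functions and their applications. STOC (2008)
11. Impagliazzo, R., Wigderson, A.: P = BPP if E requires exponential circuits: derandomizing the XOR lemma. STOC (1997)
12. Klivans, A., van Melkebeek, D.: Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. SIAM Journal on Computing **31**(5) (2002)
13. Shaltiel, R., Umans, C.: Pseudorandomness for approximate counting and sampling. Computational Complexity **15**(4) (2006)
14. Kinne, J., van Melkebeek, D., Shaltiel, R.: Pseudorandom generators, typically-correct derandomization, and circuit lower bounds. Computational Complexity **21**(1) (2012)
15. Ball, M., Dachman-Soled, D., Loss, J.: (Nondeterministic) hardness vs. non-malleability. CRYPTO (2022)
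16. Sivakumar, D.: On membership comparable sets. Journal of Computer and System Sciences **59**(2) (1999)
17. Guruswami, V., Sudan, M.: Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Transactions on Information Theory **45**(6) (1999)
18. Hirahara, S., Ilango, R., Lu, Z., Nanashima, M., Oliveira, I.C.: A duality between one-way functions and average-case symmetry of information. STOC (2023)
19. Artemenko, S., Shaltiel, R.: Pseudorandom generators with optimal seed length for non-boolean poly-size circuits. STOC (2014)
20. Hinton, G.E., van Camp, D.: Keeping the neural networks simple by minimizing the description length of the weights. COLT (1993)
21. Goldreich, O., Wigderson, A.: Derandomization that is rarely wrong from short advice that is typically good. RANDOM (2002)
22. Hu, J., Lu, Z., Oliveira, I.C.: Equivalence between coding and complexity lower bounds. ICALP (2026)
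23. Goldwasser, S., Sipser, M.: Private coins versus public coins in interactive proof systems. STOC (1986)
24. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Mathematics of Computation **54** (1990)
25. Bellare, M., Rompel, J.: Randomness-efficient oblivious sampling. FOCS (1994)
26. Impagliazzo, R., Luby, M.: One-way functions are essential for complexity based cryptography. FOCS (1989)
27. Impagliazzo, R., Levin, L.A.: No better ways to generate hard NP instances than picking uniformly at random. FOCS (1990)

## A Appendix

### Tools for Derandomization

We make the derandomization assumption in this subsection and the next. The first lemma is standard.

**Lemma 5** *Given a deterministic circuit $Q$ and an integer $M$, the following can be done deterministically in time $\mathrm{poly}(|Q|,M)$.*

*(a) Estimate the acceptance probability of $Q$ to within $1/M$.*

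*(b) If the input of $Q$ is split as $(\rho,r)$, find $\rho_0$ with $\Pr_r[Q(\rho_0,r)=1]\le\Pr_{\rho,r}[Q(\rho,r)=1]+1/M$.*

*Proof.* For (a), try all seeds of the generator in Lemma 2. For (b), fix the bits of $\rho$ one at a time. At each step, estimate both conditional probabilities to within $1/(2M|\rho|)$ and take the bit with the smaller estimate. □

The second is the set lower bound protocol of Goldwasser and Sipser [23], amplified and with its coins fixed nonuniformly.

**Lemma 6** *Let $Q(v,r)$ be a nondeterministic circuit, let $\theta>0$ and let $0<\eta\le1$. There is a nondeterministic circuit of size $\mathrm{poly}(|Q|,1/\eta)$ that accepts $v$ if $\Pr_r[Q\text{ accepts }(v,r)]\ge\theta$, and rejects $v$ if this probability is less than $(1-\eta)\theta$.*

We will need the generator to preserve probabilities of order $2^{-a}$, which is smaller than its error $1/M$. This is possible because the size in Lemma 6 does not depend on $\theta$.

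**Lemma 7** *Let $G=G_M$ have seed length $a$. Let $Q(s,\rho,r)$ be a nondeterministic circuit, and let $B\ge2$ be an integer. Put*
$$\phi(s,\rho)=2^a\Pr_r[Q\text{ accepts }(s,\rho,r)],\qquad\widehat\phi=\min(\phi,B^2).$$
*If $M$ exceeds a fixed polynomial in $|Q|$ and $B$, then*
$$\big|\mathbb E_s\,\widehat\phi(s,G(s))-\mathbb E_{s,\rho}\,\widehat\phi(s,\rho)\big|\le3/B.$$

Here and below, $G(s)$ is truncated to the length of $\rho$.

*Proof.* For $v=1,\dots,B^3$, Lemma 6 gives a nondeterministic circuit $Q_v$ that accepts $(s,\rho)$ if $\phi\ge v/B$ and rejects it if $\phi<(v-1)/B$. The relative gap is at least $B^{-3}$, so $Q_v$ has size $\mathrm{poly}(|Q|,B)$. The function $\frac1B\sum_vQ_v$ is everywhere within $1/B$ of $\widehat\phi$. Take $M$ at least $B^3$ and at least the size of each $Q_v$. By Lemma 2, the two expectations of this function then differ by at most $B^2/M\le1/B$. □

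### Coding Without a Seed (Theorem 2)

*Proof.* Let $t\ge2$ be the length of the description of $S$. By adding unused inputs, we may assume that $S$ reads exactly $t$ bits. Constants and polynomials below may depend on $A$ but not on $S$. The *level* of an output $x$ is $i(x)=\lceil-\log p(x)\rceil\in\{0,\dots,t\}$.

The decoder accepts four kinds of description, distinguished by two flag bits. The first kind is an input to $S$, so $C_S(x)\le t+2$.

*Random lists.* Identify $\{0,1\}^t$ with the field of $2^t$ elements, which can be constructed in polynomial time [24], and with the integers below $2^t$. A string $\rho$ of $2At$ bits specifies a polynomial $h_\rho$ of degree less than $2A$. For $\ell\le t$, say that $\rho$ *covers $x$ at length $\ell$* if $S(h_\rho(z))=x$ for some $z<2^\ell$.

For random $\rho$, the number of such $z$ is a sum of $2A$-wise independent indicators with mean $\mu=2^\ell p(x)$. By the moment bound of [25], it is zero with probability at most $8((2A\mu+4A^2)/\mu^2)^A$. So for a constant $c_0\geq1$,
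$$\Pr_\rho[\rho\text{ does not cover }x\text{ at length }\ell]\le c_0\,(2^\ell p(x))^{-A}. \tag{4}$$
For $\mu<1$ this bound is trivial.

*Step 1: large $k$.* This step is the known logarithmic bound. Let $\ell=i(x)+c_1$, where $c_02^{-Ac_1}\le1/2$. If $\ell>t$, we use the first kind of description. Otherwise at least half of all $\rho$ cover $x$ at length $\ell$, and a nondeterministic circuit of size $\mathrm{poly}(t)$ recognizes them. By Lemma 2, one of them is generated from a seed of $O(\log t)$ bits. The second kind of description is this seed, followed by $z$.

Thus $C_S(x)\le i(x)+k_0$ for all $x$, where $k_0=O(\log t)$ is computable from $t$. It now suffices to show that
$$p\big(C_S(x)>i(x)+k+4\big)=O(2^{-Ak})\qquad\text{for all integers }0\le k\le k_0. \tag{5}$$

Let $B\geq4$ be the least power of two with $B\ge(t+1)2^{(A+1)k_0}$, so that $B=\mathrm{poly}(t)$. Let $G=G_M$ have seed length $a$. We will apply Lemma 7 only to circuits of size $\mathrm{poly}(t,a)$. Since $a=O(\log M)$, we can fix $M=\mathrm{poly}(t)$ large enough for all these applications. Then $2^a=\mathrm{poly}(t)$. A hat will always denote truncation at $B^2$.

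*Step 2: heavy strings.* Call $x$ *heavy* if $p(x)\ge2^{-a}$, and *light* otherwise. The decoder searches the tree of output prefixes. It estimates their probabilities to within $2^{-a}/4$ by Lemma 5(a), and keeps those whose estimate is at least $\frac34 2^{-a}$. At most $2^{a+1}$ prefixes survive at each depth, and all heavy strings survive.

Sort the surviving strings by decreasing estimate. Every string before a heavy $x$ has probability at least $p(x)-2^{-a}/2\ge p(x)/2$. So $x$ has rank at most $2/p(x)$. The third kind of description is this rank, and it gives $C_S(x)\le i(x)+3$ for all heavy $x$.

*Step 3: cells.* A random linear map from outputs to $\{0,1\}^a$ sends two distinct strings to the same value with probability $2^{-a}$. By Lemma 5(b), the decoder can find a linear map $g$ with
$$\Pr_{x,x'\sim p}[x\ne x'\text{ and }g(x)=g(x')]\le2^{1-a}.$$
The *cell* of a seed $s$ is $g^{-1}(s)$. Call it *crowded* if its probability exceeds $B2^{-a}$. If a light string lies in a crowded cell, then the rest of that cell has probability more than $(B-1)2^{-a}$. So the light strings in crowded cells have total probability at most
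$$2/(B-1)\le4/B. \tag{6}$$

Now fix $k\le k_0$. If $i(x)+k>t$, the first kind of description is short enough for (5). In Steps 4 to 6 we fix a level $i$ with $\ell=i+k\le t$. The decoder's computations will depend only on $S$ and $\ell$.

*Step 4: most strings are covered by their own seed.* By Lemma 6, a nondeterministic circuit of size $\mathrm{poly}(t)$ accepts a set $W_i$ with
$$\{x:p(x)\ge2^{-i}\}\subseteq W_i\subseteq\{x:p(x)\ge2^{-i-1}\}.$$
This set is used only in the analysis. Define
$$\psi(s)=2^a\,p\big(W_i\cap g^{-1}(s)\big),$$
$$\phi(s,\rho)=2^a\,p\big(\{x\in W_i\cap g^{-1}(s):\rho\text{ covers }x\text{ at length }\ell\}\big).$$
Lemma 7 applies to $\phi$. The circuit computes $x=S(r)$, checks that $g(x)=s$, and guesses both a witness for $x\in W_i$ and a position $z$.

Let $\Delta_i$ be the probability of the strings $x\in W_i$ that lie in uncrowded cells and are not covered by $G(g(x))$ at length $\ell$. We always have $\phi\le\psi$, and in uncrowded cells $\psi\le B$. Therefore
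$$\begin{aligned}
\Delta_i&\le\mathbb E_s\big[\widehat\psi(s)-\widehat\phi(s,G(s))\big]\\
&\le\mathbb E_{s,\rho}\big[\widehat\psi(s)-\widehat\phi(s,\rho)\big]+3/B\\
&\le\mathbb E_{s,\rho}\big[\psi(s)-\phi(s,\rho)\big]+3/B\\
&\le c_0\,2^{-Ak}\sum_{x\in W_i}p(x)\,(2^ip(x))^{-A}+3/B,
\end{aligned}$$
where the last line uses (4). A string $x$ belongs to $W_i$ only if $2^ip(x)\ge1/2$. Over these $i$, the terms $(2^ip(x))^{-A}$ sum to at most $2^{A+1}$. Hence
$$\sum_i\Delta_i\le c_02^{A+1}2^{-Ak}+3(t+1)/B. \tag{7}$$

*Step 5: few pairs are consistent.* Call a pair $(s,z)$ with $z<2^\ell$ *consistent* if $g(S(h_{G(s)}(z)))=s$. If $x$ is covered by $G(g(x))$, then some consistent pair $(g(x),z)$ produces it. Put
$$\chi(s,\rho)=2^a\Pr_{z<2^\ell}[g(S(h_\rho(z)))=s].$$
For each $\rho$, the mean of $\chi$ over $s$ is 1. So by Lemma 7,
$$\mathbb E_s\,\widehat\chi(s,G(s))\le1+3/B\le2. \tag{8}$$

For each $s$, the decoder estimates $\chi(s,G(s))$ to within 1 by Lemma 5(a). It *drops* $s$ if the estimate exceeds $B^2-1$. Let $Z\subseteq\{0,1\}^{a+\ell}$ be the set of consistent pairs whose seed is not dropped. The decoder can test membership in $Z$ in polynomial time.

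A seed that is kept has $\chi=\widehat\chi$ and contributes $2^{\ell-a}\chi$ pairs. So (8) gives
$$|Z|\le2^{\ell+1}.$$
A dropped seed has $\widehat\chi>B^2-2\ge B^2/2$. By (8), at most a fraction $4/B^2$ of the seeds are dropped. The uncrowded cells of dropped seeds therefore have total probability at most
$$(4/B^2)\,2^a\cdot B2^{-a}=4/B. \tag{9}$$

*Step 6: renumbering.* We give almost every element of $Z$ a name of exactly $\ell+2$ bits. If $2^\ell<B$, the decoder can list all of $Z$, and the name is the rank in this list.

Otherwise, identify $\{0,1\}^{a+\ell}$ with a field and consider the permutations $\pi(v)=\alpha v+\beta$ with $\alpha\ne0$. A *block* is the image under $\pi$ of all strings with a given prefix of length $\ell-\log B$. There are $2^\ell/B$ blocks, each of size $2^aB=\mathrm{poly}(t)$. Call a block *overfull* if it contains more than $4B$ elements of $Z$.

Take $\pi$ at random, and let $X$ be the number of elements of $Z$ in a given block. Its mean $\mu$ is at most $2B$. Two distinct points are mapped to a uniformly random pair of distinct points, so the variance of $X$ is at most $\mu$. If $X>4B$, then $X-\mu$ exceeds both $X/2$ and $2B$, so $X\le(X-\mu)^2/B$. It follows that
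$$\mathbb E[X\cdot1_{X>4B}]\le\mu/B\le2.$$
The expected number of elements of $Z$ in overfull blocks is thus at most $2\cdot2^\ell/B$.

Draw $\alpha$ as a uniform bit string, and read $\alpha=0$ as $\alpha=1$. This raises the expectation by at most $2^{-a-\ell}|Z|\le1\le2^\ell/B$. A circuit of size $\mathrm{poly}(t)$ with input $(\alpha,\beta,v)$ can test whether $\pi(v)$ is an element of $Z$ in an overfull block. By Lemma 5(b), with accuracy $2^{-a}/B$, the decoder finds a $\pi$ for which there are at most $4\cdot2^\ell/B$ such elements.

Every other element of $Z$ is named by its block ($\ell-\log B$ bits) and its rank among the elements of $Z$ in that block ($\log B+2$ bits). These names are the fourth kind of description. The decoder reads off $\ell$ from the length of the name, which is where we use the end marker. It then reconstructs $g$, the test for $Z$ and $\pi$, finds $(s,z)$ by searching the block, and outputs $S(h_{G(s)}(z))$. With the flag, the description has $i+k+4$ bits.

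Each unnamed pair produces a single string, and a string of level $i$ has probability less than $2^{1-i}$. So the strings of level $i$ that are lost in this step have probability at most
$$(4\cdot2^\ell/B)\,2^{1-i}=2^{k+3}/B. \tag{10}$$

*Conclusion.* If $C_S(x)>i(x)+k+4$, then $x$ is light, $i(x)+k\le t$, and $x$ is counted in one of (6), (7), (9) or (10). Summing over the levels, these strings have probability at most
$$c_02^{A+1}2^{-Ak}+\frac{4+(t+1)(7+2^{k+3})}B\ \le\ (c_02^{A+1}+19)\,2^{-Ak},$$
because $B\ge(t+1)2^{(A+1)k}$. This proves (5). □

### Transparent Sources (Corollary 3)

*Proof.* By Theorem 4 and Lemma 1(b), it suffices to find a labelled source $q$ for which $\kappa_q(x)+\log p(x)$ has an exponential upper tail under $p$. Let $t$ be an increasing polynomial time bound for $p$. Every possible output has $p(x)\ge2^{-t(|x|)}$.

(a) Sample $x$ from $p$, and label it with a computed integer between $-\log p(x)$ and $-\log p(x)+O(1)$. Then $\kappa_q(x)$ equals this label.

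(b) We use the following consequence of [26,27]; see also [18]. Suppose that infinitely-often one-way functions do not exist, and let $\{p_n\}$ be samplable in time $\mathrm{poly}(n)$. Then a probabilistic polynomial-time algorithm, given $1^n$ and $x\sim p_n$, outputs an estimate $\tilde p\in[p_n(x)/2,p_n(x)]$ with probability at least $1-1/n$, for all large $n$.

For $j=\lfloor\log n\rfloor$, let $p_n$ agree with $p$ on the strings with $2^j\le|x|+1<2^{j+1}$, and put its remaining mass on a dummy value. We use the estimator with $n=2^j$. Call a string in this range *exceptional* if the estimate is right with probability less than $1/2$. The exceptional strings in the range have total probability $O(2^{-j})$.

Let $L_j=2^{O(j+1)}$ be a power of two with $L_j>t(2^{j+1})+\log L_j+5$. The source $q$ samples $x$ from $p$ and tosses a coin. On heads, the label is $\lceil-\log\tilde p\rceil+3$, clipped to $[0,L_j)$. On tails, it is uniform in $[0,L_j)$.

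A right estimate leads to one of at most two labels, both between $-\log p(x)+3$ and $-\log p(x)+5$. If $x$ is not exceptional, one of them has $q(x,\ell)\ge p(x)/8\ge2^{-\ell}$, so $\kappa_q(x)\le-\log p(x)+5$. For every $x$, the uniform labels give $\kappa_q(x)\le-\log p(x)+\log L_j+2$. An excess of $k>5$ bits therefore requires an exceptional string with $j+1=\Omega(k)$. These strings have total probability $O(2^{-\Omega(k)})$. □

### The Need for Assumptions (Theorem 5)

*Proof.* Suppose that $\mathsf P=\mathsf{NP}$. Then the polynomial hierarchy collapses to $\mathsf P$. For large $m$, some truth table on $m$ variables has no nondeterministic circuit of size $2^{m/2}$, by counting, and the first such table can be found in time $2^{O(m)}$. So the derandomization assumption holds. There are also no infinitely-often one-way functions, and Corollary 3(b) applies.

Suppose that $\mathsf{EXP}=\mathsf{BPP}$. Let $x_n$ be the first string of length $n$ that neither $U$ nor $V$ outputs within $2^n$ steps from a program shorter than $n-1$ bits. It exists by counting, and it is computable in time $2^{O(n)}$. By the supposition, a probabilistic algorithm outputs $x_n$ in time $\mathrm{poly}(n)$ with probability at least $1/2$.

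Let the source draw $j$ with probability at least $1/(2j^2)$ and run this algorithm with $n=2^j$, always returning $n$ bits. We have $K(x_n)=O(\log j)$. For every polynomial $\tau$ and all large $j$, both $C^\tau(x_n)$ and $K^\tau(x_n)$ are at least $2^j-1$. So an error of $2^j-O(\log j)$ bits occurs with probability at least $1/(4j^2)$, and neither function is safe. □
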